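\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{problem}[proposition]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\de}{\boldsymbol{\delta}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\PV}{\mathcal{P}(\mathcal{V})}

\title{\bf Mean-Field Controllability and Decentralized Stabilization of
Markov Chains: Short Proofs by Mixing Paths and a Minimum Principle}
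\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the three main results of
Biswal, Elamvazhuthi, and Berman on controlling the forward equation of a
continuous time Markov chain (CTMC) on a finite, strongly connected graph.
First, constant transition rates exponentially stabilize any target
distribution whose support is strongly connected. Second, time-varying rates
steer any initial distribution asymptotically to any target. Third, if the graph
is bidirected and the target is strictly positive, then a decentralized
polynomial feedback that vanishes at the target makes it globally asymptotically
stable. We prove the second result by writing down the trajectory and the
control in closed form. The formula also keeps all rates in $[0,1]$ and gives an
error bound that depends only on time and the diameter of the graph. The first
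and third results are two cases of one elementary lemma.
\end{abstract}

\section{INTRODUCTION}

This paper concerns the task of moving a swarm of identical agents to a
prescribed distribution over finitely many states. Each agent jumps along the
edges of a strongly connected graph at rates chosen by the designer. For a large
swarm, the distribution obeys the Kolmogorov forward equation, which is a
bilinear control system with nonnegative inputs.

Constant rates for strictly positive targets were designed in \cite{BHHK}.
Exact controllability between strictly positive distributions was proved in
\cite{PartI}; see also \cite{EKKB}. Biswal, Elamvazhuthi, and Berman \cite{BEB}
then established three main results: stabilization by constant rates of targets
with strongly connected support, asymptotic controllability to all targets, and,
for positive targets on bidirected graphs, stabilization by a decentralized
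polynomial feedback that is zero at equilibrium. A journal treatment of these
topics appears in \cite{EBB21}. In \cite{EBB18}, a different class of
decentralized feedback laws is shown to stabilize arbitrary targets. That
theorem, which we do not reprove, also implies asymptotic controllability, at
the cost of a global convergence analysis of a nonlinear system.

In this paper, we reprove all three results of \cite{BEB} under their original
hypotheses, using two arguments.

The first argument gives asymptotic controllability. The proof in \cite{BEB}
partitions the graph into rooted subgraphs, reaches an intermediate distribution
by the controllability theorem of \cite{PartI}, and applies a convergence
theorem for graph Laplacians \cite{Chapman} to each subgraph. We use none of
these steps. We solve the equation on a single path and average the solutions
(Proposition~\ref{prop:asym}). Zero densities, initial or final, need no
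separate treatment.

The second argument gives both stability results. In \cite{BEB}, constant rates
are handled through rooted in-branchings and the spectrum of a rescaled
Laplacian, and the polynomial feedback through a dissipation identity for a
quadratic Lyapunov function. We replace both proofs by the observation that the
smallest ratio of current density to target density must increase
(Lemma~\ref{lem:min}). The Lyapunov proof in \cite{BEB} is already short, so the
saving is smallest for the feedback result. The gain there is that the result no
longer needs a convergence argument of its own.

Both arguments adapt classical ideas. Replacing a mixture of policies by one
Markov policy with the same marginals goes back to Derman and Strauch
\cite{DS}; see \cite{FMS} for continuous time. The same averaging of rates is
used in discrete flow matching \cite{Campbell}. One minus the smallest ratio is
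the separation distance of Aldous and Diaconis \cite{AD}, and tracking an
extreme coordinate is standard in consensus theory \cite{Moreau}. Moving mass
along paths and closed walks occurs in \cite{BEB,PartI}, and the polynomial law
itself is that of \cite{BEB}. Our contribution is the use of these ideas to
shorten the proofs. We compare proofs in detail only with \cite{BEB,PartI}; our
account of \cite{EBB18,EBB21} rests on their announced results. No result from
the cited works is assumed below.

\section{NOTATION}

Throughout, $\cG=(\cV,\cE)$ is a finite, strongly connected directed graph
without loops. It is \emph{bidirected} if $(j,i)\in\cE$ whenever $(i,j)\in\cE$.
Its \emph{diameter} $\Delta$ is the largest length of a shortest directed path
between two vertices. Paths and walks of length zero are allowed.

The \emph{mass} of $\x\in\mathbb{R}^{\cV}$ is $\sum_i x_i$, and
$\|\x\|=\sum_i|x_i|$. We write $\PV$ for the simplex of nonnegative vectors of
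mass one, and $\de_i$ for the unit mass at $i$. The target distribution is
$\x^d\in\PV$, and $\cR=\{i:x^d_i>0\}$ is its \emph{support}. The support is
\emph{strongly connected} if the subgraph that it induces is strongly connected.
Stability is always meant relative to $\PV$.

\section{PROBLEM STATEMENT}

Let $u_{ij}\ge0$ be the rate at which an agent at $i$ jumps to $j$. The forward
equation is
\begin{equation}\label{eq:sys}
\dot\x=\sum_{(i,j)\in\cE}u_{ij}\,x_i\,(\de_j-\de_i),\qquad \x(0)=\x^0 .
\end{equation}
This is the system $\dot\x=\sum_e u_e\mathbf{B}_e\x$ of \cite{BEB}, where the
following problems are studied.

\begin{problem}\label{prob:const}
Find constant rates for which $\x(t)\to\x^d$ from every $\x^0\in\PV$.
\end{problem}

\begin{problem}\label{prob:asym}
Given $\x^0\in\PV$, find rates $u_{ij}(t)$ for which $\x(t)\to\x^d$.
\end{problem}

\begin{problem}\label{prob:fb}
For strictly positive $\x^d$, find a feedback $u_{ij}(\x)\ge0$ that makes $\x^d$
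globally asymptotically stable, vanishes at $\x^d$, and depends only on the
densities at $i$ and at the in-neighbors of $i$.
\end{problem}

We recall the basic properties of \eqref{eq:sys}. For locally bounded measurable
rates $u_{ij}(t)\ge0$, the equation is linear and has a unique solution. The
solution conserves mass. It also preserves nonnegativity: on a bounded time
interval and for large $\alpha$, the vector $e^{\alpha t}\x(t)$ solves a linear
equation with nonnegative coefficients, whose Picard iterates are nonnegative.
Under a locally Lipschitz feedback $u_{ij}:\mathbb{R}^{\cV}\to[0,\infty)$, each
solution satisfies \eqref{eq:sys} with the rates $u_{ij}(\x(t))$. Solutions that
start in $\PV$ therefore stay there, exist for all $t\ge0$, and depend
continuously on $\x^0$.

\section{ANALYSIS}

We treat the two open-loop problems first and the feedback problem last.

\subsection{Controllability}

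The following lemma serves for Problems~\ref{prob:const} and~\ref{prob:fb}. Its
first hypothesis says that the target is stationary whenever the rates are
frozen. Its second says that enough edges are open.

\begin{lemma}\label{lem:min}
Let $\x^d\in\PV$, and let the rates $u_{ij}:\mathbb{R}^{\cV}\to[0,\infty)$ be
locally Lipschitz. Let $\cF\subset\cE$ be a set of edges along which every
vertex of $\cR$ can be reached from every vertex of $\cV$. Suppose that for all
$\x\in\PV$,
\begin{enumerate}
\item[(i)] $\sum_{(i,j)\in\cE}u_{ij}(\x)\,x^d_i\,(\de_j-\de_i)=\mathbf{0}$;
\item[(ii)] $u_{ij}(\x)>0$ for each $(i,j)\in\cF$, except possibly when
$x_j=x^d_j>0$.
\end{enumerate}
Then $\x^d$ is a globally asymptotically stable equilibrium of \eqref{eq:sys}.
\end{lemma}

\begin{proof}
Let $m(\x)=\min_{j\in\cR}x_j/x^d_j$. The vector $\x-m(\x)\x^d$ is nonnegative
and has mass $1-m(\x)$, so
\begin{equation}\label{eq:sep}
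\|\x-\x^d\|\le 2\,(1-m(\x)).
\end{equation}

We claim that if $\x^0\ne\x^d$, then $m(\x(t))>m(\x^0)$ for all $t>0$. Put
$\mu=m(\x^0)<1$ and $\z(t)=\x(t)-\mu\x^d$. By (i), $\z$ solves \eqref{eq:sys}
with the rates $u_{ij}(\x(t))$, so it stays nonnegative with mass $1-\mu>0$. If
$z_j(t)=0$ at some $t>0$, then $z_j$ has a minimum at $t$, and
\begin{equation}\label{eq:zero}
0=\dot z_j(t)=\sum_{i:\,(i,j)\in\cE}u_{ij}(\x(t))\,z_i(t).
\end{equation}
Since $x_j(t)=\mu x^d_j$, the exception in (ii) does not occur, so $z_i(t)=0$
whenever $(i,j)\in\cF$. Zeros thus spread backward along $\cF$, and a zero in
$\cR$ would force $\z(t)=\mathbf{0}$. Hence $\z(t)$ is positive on $\cR$, which
is the claim.

By (i), $\x^d$ is an equilibrium. The continuous function $m$ is nondecreasing
along solutions and $m(\x^d)=1$, so \eqref{eq:sep} gives stability. If
$\x(t_n)\to\y^0$ with $t_n\to\infty$, then the solution $\y$ from $\y^0$
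satisfies $m(\y(1))=\lim m(\x(t_n+1))=\lim m(\x(t_n))=m(\y^0)$. The claim gives
$\y^0=\x^d$. As $\PV$ is compact, $\x(t)\to\x^d$.
\end{proof}

The first consequence is Proposition IV.1 of \cite{BEB}.

\begin{proposition}\label{prop:const}
Let $\cG$ be strongly connected, and let $\x^d\in\PV$ have strongly connected
support. Then there are constant rates $u_{ij}\ge0$ and numbers $C,\lambda>0$
such that $\|\x(t)-\x^d\|\le Ce^{-\lambda t}$ for all $t\ge0$ and all
$\x^0\in\PV$.
\end{proposition}

\begin{proof}
Take a closed walk that stays in $\cR$ and visits all of $\cR$, and let $c_{ij}$
count its traversals of $(i,j)$. Set $u_{ij}=c_{ij}/x^d_i$ for $i\in\cR$, and
$u_{ij}=1$ for $i\notin\cR$. The sum in (i) telescopes to zero along the walk.
Let $\cF$ consist of the edges with positive rate, so that (ii) holds. From any
vertex, one reaches all of $\cR$ along $\cF$ by following a path until it first
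meets $\cR$ and then following the walk. Hence Lemma~\ref{lem:min} applies.

The system is now $\dot\x=\mathbf{A}\x$ for a constant matrix $\mathbf{A}$.
Since $e^{t\mathbf{A}}(\de_i-\de_j)\to\mathbf{0}$ for all $i,j$, some
$e^{\tau\mathbf{A}}$ with $\tau>0$ has norm at most $1/2$ on the invariant
subspace of vectors of mass zero. Thus
$\|\x(t)-\x^d\|\le2\cdot2^{-\lfloor t/\tau\rfloor}$.
\end{proof}

The condition on the support is also necessary in Problem~\ref{prob:const}.
Indeed, the limit $\x^d$ is stationary, so no edge of positive rate leaves
$\cR$, and yet mass that starts at any vertex of $\cR$ must reach all the
others.

Time-varying rates remove this condition. The next statement is Proposition IV.4
of \cite{BEB}, with added bounds on the rates and on the error.

\begin{proposition}\label{prop:asym}
Let $\cG$ be strongly connected, and let $\x^0,\x^d\in\PV$ be arbitrary. Then
there are rates $u_{ij}:[0,\infty)\to[0,1]$, continuous for $t>0$, for which the
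solution of \eqref{eq:sys} satisfies
\begin{equation}\label{eq:bound}
\|\x(t)-\x^d\|\le 2e^{-t}\sum_{0\le k<\Delta}\frac{t^k}{k!}
\qquad\text{for all }t\ge0.
\end{equation}
In particular, $\x(t)\to\x^d$.
\end{proposition}

The idea is to let each agent draw a destination from $\x^d$, walk there, and
stop. The rate of an edge is then the fraction of the agents at its source who
intend to use it. The proof does not use Lemma~\ref{lem:min}.

\begin{proof}
For each ordered pair of vertices $(r,s)$, fix a shortest path $\gamma$ from $r$
to $s$, say $r=v_0,\dots,v_n=s$, and give it the weight $w_\gamma=x^0_rx^d_s$.
Let $\p^\gamma(t)$ be the solution of \eqref{eq:sys} from $\de_r$ with rate one
on the edges of $\gamma$ and rate zero elsewhere. It has mass $e^{-t}t^k/k!$ at
$v_k$ for $k<n$, and its remaining mass is at $s$. With the convention $0/0=0$,
define
\begin{equation}\label{eq:mix}
\x(t)=\sum_\gamma w_\gamma\,\p^\gamma(t),\qquad
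u_{ij}(t)=\frac{\sum_{\gamma\ni(i,j)}w_\gamma\,p^\gamma_i(t)}
{\sum_{\gamma}w_\gamma\,p^\gamma_i(t)} .
\end{equation}
The denominator is $x_i(t)$, and the numerator consists of some of its terms.
Hence $0\le u_{ij}\le1$, and $u_{ij}x_i$ always equals the numerator. Therefore
\[
\dot\x=\sum_\gamma w_\gamma\sum_{(i,j)\in\gamma}p^\gamma_i\,(\de_j-\de_i)
=\sum_{(i,j)\in\cE}u_{ij}\,x_i\,(\de_j-\de_i).
\]
Each $p^\gamma_i$ is either identically zero or positive for all $t>0$, so the
rates are continuous for $t>0$. Finally, the weights average the starting points
$\de_r$ to $\x^0$ and the end points $\de_s$ to $\x^d$. So $\x(0)=\x^0$, and
\eqref{eq:bound} follows by averaging
$\|\p^\gamma(t)-\de_s\|=2e^{-t}\sum_{k<n}t^k/k!$.
\end{proof}

\begin{remark}
It is observed in \cite{BEB}, after the proof of asymptotic controllability,
that inputs with finitely many constant pieces suffice for $\x(t)\to\x^d$. For
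completeness, we verify this too, following the plan of \cite{BEB} but without
using \cite{PartI}. The bound \eqref{eq:bound} is not claimed for these inputs.

\emph{First piece.} Run all rates at one for unit time. The resulting state $\y$
is strictly positive, because a zero would spread to every vertex as in
\eqref{eq:zero}.

\emph{Last piece.} At each $i\notin\cR$, put rate one on a single outgoing edge
that decreases the distance to $\cR$, and set all other rates to zero. These
edges lead from $i$ along a path to some $\rho(i)\in\cR$, so the solution from
$\de_i$ tends to $\de_{\rho(i)}$. By linearity, the solution from
$\q=\x^d+\varepsilon\sum_{i\notin\cR}(\de_i-\de_{\rho(i)})$ tends to $\x^d$. Fix
$\varepsilon>0$ small enough that $\q$ is strictly positive.

\emph{From $\y$ to $\q$.} Choose an integer $N$ with $0<1/N<\min(y_i,q_i)$ for
all $i$. In one round, for each pair $(r,s)$ in turn, carry the mass $y_rq_s/N$
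along a path from $r$ to $s$, one edge at a time. A round adds $(\q-\y)/N$ to
the state, so $N$ rounds lead to $\q$. Each round starts on the segment from
$\y$ to $\q$ and displaces a total mass of at most $1/N$, so no move empties a
vertex. Every move is therefore feasible, since rate one on a single edge for a
time $t$ transfers the fraction $1-e^{-t}$ of the mass at its source.
\end{remark}

\subsection{Stabilizability}

Let $\x^d$ be strictly positive, and put $g_i(\x)=(x_i-x^d_i)^2$. The closed
loop $\dot\x=\mathbf{G}(\x)^T\mathbf{D}\x$ of \cite{BEB}, in which
$\mathbf{D}=\mathrm{diag}(1/x^d_i)$, is system \eqref{eq:sys} with
\begin{equation}\label{eq:law}
u_{ij}(\x)=\frac{g_i(\x)+g_j(\x)}{x^d_i},\qquad(i,j)\in\cE .
\end{equation}
Each rate is a nonnegative quadratic polynomial in $x_i$ and $x_j$ that vanishes
at $\x^d$. On a bidirected graph, $j$ is an in-neighbor of $i$. The following
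statement, which is Proposition IV.5 of \cite{BEB}, therefore solves
Problem~\ref{prob:fb} for such graphs.

\begin{proposition}\label{prop:fb}
Let $\cG$ be strongly connected and bidirected, and let $\x^d\in\PV$ be strictly
positive. Then the feedback \eqref{eq:law} makes $\x^d$ globally asymptotically
stable.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:min} with $\cF=\cE$. The quantity
$u_{ij}(\x)x^d_i=g_i+g_j$ is symmetric in $i$ and $j$, so opposite edges cancel
in (i). Condition (ii) holds because $g_j>0$ unless $x_j=x^d_j$.
\end{proof}

\section{EXAMPLE}

Consider the bidirected chain on the vertices $1,2,3$, with $\x^0=[1\;\,0\;\,0]^T$
and $\x^d=[\tfrac12\;\,0\;\,\tfrac12]^T$. Both distributions lie on the boundary
of the simplex, and the support of the target is disconnected. Two paths have
nonzero weight: the path of length zero at vertex $1$, and the path
$1\to2\to3$. For $t>0$, formula \eqref{eq:mix} gives
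\[
u_{12}(t)=\frac1{1+e^{t}},\qquad u_{23}(t)=1,\qquad u_{21}(t)=u_{32}(t)=0,
\]
and the trajectory is
\[
\x(t)=\tfrac12\,\bigl[\,1+e^{-t}\quad\; te^{-t}\quad\; 1-(1+t)e^{-t}\,\bigr]^T .
\]

\section{CONCLUSION}

We have derived the three main results of \cite{BEB} from basic facts about
ordinary differential equations. On a strongly connected graph, asymptotic
controllability reduces to the averaging formula \eqref{eq:mix}. One minimum
principle gives both stabilization by constant rates, for targets with strongly
connected support, and decentralized polynomial stabilization, for positive
targets on bidirected graphs. The proofs need no controllability theorem,
spectral analysis, or dissipation identity.

\end{document}
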